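# WHAT THE AVERAGES REVEAL IN FEDERATED LEARNING WITH CLASS IMBALANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CLIMB corrects class imbalance in Federated Learning (FL) by constraining each client's loss to stay near the average loss. Its privacy argument is that only averages over clients are disclosed. We ask what these averages reveal, and show that they expose the very clients that the constraints are meant to help. When a client's multiplier returns to zero, the averaged update bends in the direction of that client's centered gradient. We prove that a six-term formula recovers these gradients for almost all clients that violate their constraint in the first half of training. The result holds for arbitrary smooth losses with small random offsets, provided the step size is of order $1/N$ and the multipliers grow sublinearly. The observer is passive, all $N$ clients take part in every round, and $O(N)$ rounds suffice in any model dimension, which is the optimal order. Under label shift, adding noise to the model lets the observer recover label distributions exactly. At a constant step size with two classes, the number of exposed clients is $\Theta(N^{2/3})$.

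## 1 INTRODUCTION

The holders of a rare class are often the clients with the most to lose from disclosure. For this reason Shen et al. (2022) require that imbalance be corrected without identifying the minority. Their algorithm, CLIMB, assigns a Lagrange multiplier to each client. They note that a large multiplier suggests minority data, so they keep the multipliers and losses on the devices (their Remark 3.1 and Appendix D). Homomorphic encryption then delivers just two extra numbers per round to the clients: the average loss and the average multiplier.

The encryption protects the computation of each average. It leaves open the question studied here: *does the sequence of averages hide the clients?*

For distributed gradient descent it does, because the whole run depends only on the average loss function. CLIMB differs in that it projects each multiplier onto $[0,\infty)$. Different clients reach zero at different times, and each leaves a separate mark on the averages. One mark is easy to read. The main work is to prove that the marks are distinct and strong enough, even though every client influences the trajectory of all the others.

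**Contribution.**

1. **Gradient Recovery:** An explicit procedure extracts individual centered updates, with error $O(1/N)$, from $O(N)$ rounds (Theorem 3.1). It needs no convexity, special architecture or auxiliary data.
2. **Label Recovery:** If the model updates are noisy, the same detector yields individual label distributions exactly (Theorem 3.2).
3. **Sharp Limits:** The number of rounds is optimal in order (Proposition 3.1). Without the projection, label distributions leak only through their second moment (Proposition 3.2). At a constant step size we obtain matching bounds on the number of exposed clients (Theorem 4.1).

## 2 RELATED WORKS

**Attacks that Use Participation or Tampering.** Individual gradients can reveal training data (Zhu et al., 2019), which motivates secure aggregation (Bonawitz et al., 2017). Aggregates can be separated when the set of participants varies and the attacker has information about it (Lam et al., 2021; So et al., 2023; Kerkouche et al., 2023). They can also be separated by a server that sends crafted models (Pasquini et al., 2022; Wang et al., 2024).

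**Attacks that Use the Architecture.** Marchand et al. (2023) passively recover samples and group them by client, using a fully connected ReLU first layer and a prior on the data. Shrikanth et al. (2026) recover text from aggregated gradients of certain transformers. Reading a hidden vector from a corner of a piecewise smooth function is the idea behind cryptanalytic extraction of ReLU networks (Carlini et al., 2020). We borrow that idea, although our observer cannot choose its queries.

**Comparison with Previous Works.** We know of no published guarantee that recovers a constant fraction of the individual updates from an honest run with full participation and general smooth losses. Our proof uses the classical solution of the queueing recursion of Lindley (1952). It excludes exact ties by a random perturbation, in the manner of smoothed analysis (Spielman & Teng, 2004).

## 3 FEDERATED LEARNING WITH PUBLIC AVERAGES

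There are $N$ clients and $C\ge2$ classes. Client $i$ has loss $f_i:\mathbb R^Q\to\mathbb R$, and a bar denotes an average over clients. *Label shift*, the model of Shen et al., means that $f_i=\langle p_i,g\rangle$. Here $p_i$ is the client's label distribution and $g_c(\theta)$ is the expected loss on class $c$.

For a tolerance $\epsilon>0$, CLIMB minimizes $\bar f$ subject to $f_i-\bar f\le\epsilon$ for all $i$. Define the *slack* $s_i^t=f_i(\theta^t)-\bar f(\theta^t)-\epsilon$. Starting from $\lambda^0=0$, with one aggregation per dual step, the iteration is

$$
G^t=\frac1N\sum_i w_i^t\,u_i^t(\theta^t),\qquad \theta^{t+1}=\theta^t-\eta G^t,\qquad \lambda_i^{t+1}=[\lambda_i^t+\eta s_i^{t+1}]_+ ,\tag{1}
$$

where $w_i^t=1+\lambda_i^t-\bar\lambda^t$. The local update $u_i^t$ may be the gradient $\nabla f_i$ or the result of several local steps. A fixed ratio between the primal and dual step sizes can be absorbed into it. In terms of the *centered update* $v_i^t=u_i^t-\bar u^t$,

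$$
G^t=\bar u^t(\theta^t)+\frac1N\sum_i\lambda_i^t\,v_i^t(\theta^t).\tag{2}
$$

Client $i$ is *active* in round $t$ if $\lambda_i^t>0$. It *switches* in round $t\ge2$ if it is active in exactly one of the rounds $t-1,t$. A switch from active to inactive is a *release*.

**Motivating Example.** For intuition, hold the model fixed. An active client with slack $s_i<0$ has a multiplier that falls linearly and then stays at zero. At its release, the slope of $\bar\lambda^t$ jumps by $\eta|s_i|/N$. By (2), the slope of $G^t$ jumps by $\eta|s_i|v_i/N$. The ratio of the two jumps is $v_i$.

### 3.1 Observation Model

The *transcript* is $(\theta^t,\bar f(\theta^t),\bar\lambda^t)_{t\le T}$. In the encrypted implementation of CLIMB, every client receives it. Our observer knows the transcript and the parameters $N,\eta,\epsilon$, and never interferes with the run. Its targets are the clients that violate their constraint in the first half of training:

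$$
\mathcal V=\{i:\ s_i^t>0\text{ for some }1\le t\le T/2\}.
$$

### 3.2 Algorithm Construction

In a real run the model moves, so the smooth background must be removed. Write $\Delta X^k=X^{k+1}-X^k$ and define

$$
J^tX=\Delta^3X^{t-3}-\Delta^3X^{t-1}
=\Delta X^{t-3}-2\Delta X^{t-2}+2\Delta X^{t}-\Delta X^{t+1}.\tag{3}
$$

This combination of six consecutive terms vanishes on quadratic sequences. On a ramp that reaches zero in round $t$, it returns the jump in slope.

Under label shift, an observer who knows the common class-conditional distributions can also compute

$$
h^k=g(\theta^k)-(\bar f(\theta^k)+\epsilon)\mathbf 1,\qquad\text{for which } s_i^k=\langle p_i,h^k\rangle .
$$

> **Algorithm 1** RAPPEL
>
> **Input:** the transcript and a threshold $\delta$. Set $m=C+2$.
>
> For each $t\in[m+2,T-m]$ with $\sigma^t:=(N/\eta)J^t\bar\lambda\ge\delta/2$:
>
> 1. **Update Recovery:** output $\hat v^t=J^tG/J^t\bar\lambda$.
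> 2. **Label Recovery** (if $g$ is known): solve the $C$ equations $\langle P,h^k\rangle=(N/\eta)(\bar\lambda^k-\bar\lambda^{k-1})$, $k\in[t-m,t-3]$, to get $P^-$. Solve them for $k\in[t+3,t+m]$ to get $P^+$. Output $\hat p^t=P^--P^+$.

**Remark 3.1** The transcript is invariant under permutations of the clients. The outputs are therefore individual records without names, as if secure aggregation had been replaced by a shuffler.

### 3.3 Theoretical Guarantees

Two clients that are always released together cannot be separated by their corners. We exclude such ties with one random number per client.

**Assumption 3.1** *The variables $r_1,\dots,r_N\in[0,1]$ are independent with densities at most $D$, and one of the following holds.*

*(a) $f_i=f_i^0+\kappa r_i$, for arbitrary fixed losses $f_i^0$ and some $\kappa>0$.*

*(b) Label shift holds with $p_i=(1-r_i)p^0+r_i\pi_i$, for fixed distributions $p^0,\pi_1,\dots,\pi_N$ such that $\mathbb E\bar p=p^0$. In this case set $\kappa=\epsilon/4$.*

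Case (a) allows arbitrary finite datasets and leaves the gradient functions unchanged. Case (b) includes the population version of the partition used by Shen et al., with their heterogeneity level $\alpha=1-r_i$ varying across clients.

**Assumption 3.2** *Each $f_i$, and in case (b) each $g_c$, is $L$-Lipschitz in $\theta$ and bounded by $L$ at $\theta^0$. Each $u_i^t$ is an $L$-Lipschitz function of $(\theta,r_i)$ with norm at most $L$. Any randomness of the solver is independent of $r$.*

Fix a training horizon $\tau$. Let $\eta=\tau/T$ and $\Lambda=\max_{t\le T}\mathbb E\bar\lambda^t$. Throughout, $K$ and $O(\cdot)$ denote constants that depend only on $L,D,\kappa,\epsilon,C,\tau$. In particular, they do not depend on $N$, $T$ or $Q$.

**Theorem 3.1 (Gradient Recovery)** *Let Assumptions 3.1 and 3.2 hold. Suppose that $u_i^t=u_i$ does not depend on $t$, and that the first three $\theta$-derivatives of $f_i$ and $u_i$ are bounded by $L$. Let $T\ge N\ge K$ and $K/T\le\delta\le1$. Call the output of round $t$* correct for $i$ *if client $i$ is released in $[t-2,t+2]$ and*

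$$
\|\hat v^t-v_i(\theta^t)\|\le \frac{K}{\delta T}.\tag{4}
$$

*Let $n_{\rm miss}$ count the clients of $\mathcal V$ with no correct output, and let $n_{\rm false}$ count the outputs that are correct for no client. There is an event $\mathcal E$ of probability at least $1-Ke^{-N/K}$ such that*

$$
\frac{\mathbb E[n_{\rm miss}\mathbf 1_{\mathcal E}]}{N}\le K\Big(\frac NT+\sqrt\delta\Big)+8\sqrt{\frac{D\Lambda}{\kappa\tau}},
\qquad
\frac{\mathbb E[n_{\rm false}\mathbf 1_{\mathcal E}]}{N}\le K\frac NT .\tag{5}
$$

The ratio $\Lambda/\tau$ is also the standard certificate that CLIMB works: client $i$ has time-averaged slack at most $\lambda_i^T/\tau$. Suppose that $\Lambda/\tau\to0$ as the horizon grows. Choose $\tau$ large, then $\delta$ small, and then $T/N$ a large constant. Both fractions in (5) become as small as desired, and the error in (4) is $O(1/N)$. Appendix A.3 gives conditions under which $\Lambda=O(\sqrt\tau)$ and $\mathcal V$ contains a fixed fraction of the clients.

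An obvious response is to spoil the smooth background with noise. This enables a different attack.

**Theorem 3.2 (Exact Label Recovery)** *Let Assumptions 3.1(b) and 3.2 hold. Suppose that the loss is the cross-entropy, the model has a trainable output bias, and $g$ is continuously differentiable. Suppose that each $G^t$ includes a fresh bounded noise term with a density on $\mathbb R^Q$, counted as part of every $u_i^t$. If $T\ge N\ge K$ and $KN/T\le\delta\le1$, then (5) holds with (4) replaced by $\hat p^t=p_i$.*

The next two statements concern gradient updates, $u_i=\nabla f_i$. The first shows that, in the worst case, no observer can recover more than one gradient per round.

**Proposition 3.1 (Rounds Needed)** *For any losses and any $T<N$, there is $c\in[-1,1]^N$, with at least $N-T$ entries equal to $\pm1$, that has the following property. Add one parameter $z$, initialized at zero. The losses $f_i(\theta)+\beta c_iz$ give the same transcript for every $\beta\in\mathbb R$, while the last coordinate of $v_i$ is $\beta c_i$.*

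The second identifies the projection as the cause. At $\epsilon=0$ the slacks sum to zero, so the constraints are equalities and the projection can be dropped.

**Proposition 3.2 (No Projection)** *Run (1) with $\epsilon=0$ and without $[\cdot]_+$. For every orthogonal matrix $U$ with $U\mathbf 1=\mathbf 1$, the losses $\sum_jU_{ij}f_j$ give the same transcript as the $f_i$, for all time. Under label shift with $N$ and $g$ fixed, the transcript depends only on $\sum_ip_ip_i^\top$.*

## 4 CONSTANT STEP SIZE

Section 3 uses $\eta=O(1/N)$. With a constant step, many clients are released in the same round and may conceal one another. We determine how much protection this gives in the two-class setting that motivates CLIMB.

Let $p_i\in[0,1]$ now denote client $i$'s share of the minority class. The weighted objective is $q^tg_1+(1-q^t)g_2$, where $q^t=\frac1N\sum_iw_i^tp_i$. Let the primal step be exact, so that $\theta^{t+1}=\theta(q^t)$ for a fixed choice of minimizers $\theta(q)$. Put $\gamma(q)=g_1(\theta(q))-g_2(\theta(q))$.

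**Assumption 4.1** *The $p_i$ are i.i.d. with mean $\mu$ and density between $1/D$ and $D$ on $[0,1]$. On $(0,1)$, the function $\gamma$ is continuously differentiable, is strictly decreasing and has a zero. Also $(1-\mu)\gamma(\mu)>\epsilon$.*

For example, cross-entropy with only a bias gives $\gamma(q)=\log((1-q)/q)$. The last condition says that unweighted training violates the constraint of a purely minority client.

Call client $i$ *exposed* if every list of $N$ shares that produces the same transcript contains the number $p_i$.

**Theorem 4.1 (Two-Thirds Law)** *Under Assumption 4.1, for every sufficiently small fixed $\eta>0$ there is $K$, independent of $N$, such that the following hold with probability tending to one as $N\to\infty$.*

*(i) After $KN^{2/3}$ rounds, at least $N^{2/3}/K$ clients with $p_i\ge1-2N^{-1/3}$ are exposed.*

*(ii) Even after infinitely many rounds, at most $KN^{2/3}$ clients are exposed.*

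## CONCLUSION

CLIMB discloses only averages, but its projection lets a passive participant read individual clients from them. The clients affected are those whose constraints the algorithm repairs.

These results are theoretical, and we ran no experiments. The constants in Section 3 grow rapidly with $\tau$, and we have not evaluated them at the scale of the experiments of Shen et al. Partial participation and gradient recovery under minibatch noise remain open.

## A PROOFS

### A.1 Releases Are Isolated

This subsection uses only Assumptions 3.1 and 3.2, with $T\ge N\ge K$. Write $\phi_i=\partial f_i/\partial r_i$. It equals $\kappa$ in case (a) and $\langle\pi_i-p^0,g\rangle$ in case (b).

**Lemma A.1 (Stability)** *For $t\le T$, the quantities $\|\theta^t-\theta^0\|$, $\lambda_i^t$ and $|s_i^t|$ are at most $K$. The increments of $\theta^t,\lambda_i^t,s_i^t$ are $O(\eta)$. Fix the solver's randomness. If $r,r'$ differ in at most two coordinates and $d=\|r-r'\|_\infty$, then*

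$$
s_i^t(r')-s_i^t(r)=(r_i'-r_i)\,\phi_i(\theta^t(r))+O(d/N).\tag{6}
$$

**Proof.** Let $b^t=1+\|\theta^t-\theta^0\|+\max_i\lambda_i^t$. Both $\|G^t\|$ and $|s_i^{t+1}|$ are at most $Kb^t$. Hence $b^{t+1}\le(1+K\eta)b^t$, which gives the bounds and the increments.

For the two runs, let $e^t=\|\theta^t-\theta'^t\|+\frac1N\sum_j|\lambda_j^t-\lambda_j'^t|$. Only two of the $N$ clients have changed, so

$$
\|G^t-G'^t\|\le K(e^t+d/N),\qquad \frac1N\sum_j|s_j^t-s_j'^t|\le K(\|\theta^t-\theta'^t\|+d/N).
$$

The projection is 1-Lipschitz, so $e^{t+1}\le e^t+K\eta(e^t+d/N)$. Since $e^0=0$, we get $e^t\le Kd/N$. At a fixed model of the run, $f_i$ changes by $(r_i'-r_i)\phi_i$ and $\bar f$ changes by $O(d/N)$. This proves (6). ∎

In case (a), let $\mathcal E$ be the whole probability space. In case (b), Lemma A.1 gives a constant $B$ bounding $\|g(\theta^t)\|_\infty$, and we let $\mathcal E=\{\|\bar p-p^0\|_1\le\epsilon/(2B)\}$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le Ke^{-N/K}$.

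For a nonempty family $W$ of integer intervals in $[1,T]$, let $M_i^W$ be the largest average of $s_i^t$ over an interval of $W$. Put $A=4D/\kappa$.

**Lemma A.2 (Anti-Concentration)** *For deterministic families $W,W'$, clients $i\ne j$ and $x>0$,*

$$
\Pr(\mathcal E,\ |M_i^W|\le x)\le Ax,\qquad \Pr(\mathcal E,\ |M_i^W|\le x,\ |M_j^{W'}|\le x)\le(Ax)^2 .
$$

**Proof.** Since $D\ge1$, we may assume $x\le\kappa$. For the second bound, condition on the solver's randomness and on all coordinates except $r_i,r_j$. Take two points $r,r'$ of the event. By symmetry, assume $r_i'-r_i=d=\|r'-r\|_\infty$. Let the interval $I$ attain $M_i^W(r)$.

The average of $\phi_i(\theta^t(r))$ over $I$ is at least $\kappa$. This is immediate in case (a). In case (b), on $\mathcal E$,

$$
s_i^t=r_i\phi_i(\theta^t)+\langle p^0-\bar p,g(\theta^t)\rangle-\epsilon\le r_i\phi_i(\theta^t)-\epsilon/2 .
$$

So the average of $r_i\phi_i$ over $I$ is at least $\epsilon/2-x\ge\kappa$, and the claim follows from $r_i\in[0,1]$.

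Averaging (6) over $I$ now gives

$$
2x\ge M_i^W(r')-M_i^W(r)\ge d(\kappa-K/N)\ge d\kappa/2 .
$$

The conditional event therefore lies in a square of side $4x/\kappa$, which has probability at most $(Ax)^2$. Varying only $r_i$ gives the first bound. ∎

Call $t\in[m+2,T-m]$ *crowded* if two different clients switch in $[t-m,t+m]$, and *quiet* otherwise.

**Lemma A.3 (Counting)** *Let $K\eta\le\delta\le1$, and restrict expectations to $\mathcal E$. The expected number of crowded rounds is at most $KN^2/T$. Consider the clients $i\in\mathcal V$ that have no release in a quiet round $t$ with $s_i^t\le-\delta$. Their expected number is at most $N$ times the first bound in (5).*

**Proof.** Unrolling the dual update gives Lindley's formula

$$
\lambda_i^t=\eta\Big[\max_{1\le a\le t}\sum_{k=a}^ts_i^k\Big]_+ .\tag{7}
$$

Let $M_i^t$ be the largest average of $s_i$ over intervals ending at $t$. By (7), client $i$ is active exactly when $M_i^t>0$.

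We claim that $|M_i^{t+1}-M_i^t|\le K\eta$. Shifting $[a,t]$ to $[a+1,t+1]$ changes its average by at most $K\eta$. The only unmatched interval is $[1,t+1]$. Its average differs from that of $[1,t]$ by at most $\max_{k\le t}|s_i^{t+1}-s_i^k|/(t+1)\le K\eta$. This proves the claim.

A switch of $i$ in $[t-m,t+m]$ therefore forces $|M_i^t|\le K\eta$. By Lemma A.2, the expected number of triples $(t,i,j)$ in which $i\ne j$ both switch in this window is at most

$$
TN^2(AK\eta)^2\le KN^2/T .
$$

This bounds both the number of crowded rounds and the number of clients released in crowded rounds.

For $i\in\mathcal V$, let $t_0\le T/2$ maximize $s_i^t$ over the first half. The client is active at $t_0$. We discard three further cases.

*Small violation: $0<s_i^{t_0}\le\sqrt\delta$.* Lemma A.2, applied to the single-round intervals of the first half, bounds the probability by $A\sqrt\delta$.

*No release in $(t_0,T-m]$.* Take $W=\{[a,T-m]:1\le a\le T/2\}$. These intervals have length at least $T/4$. One of them is the client's current stretch of activity, on which the slacks have positive sum. By (7), $0<M_i^W\le4\lambda_i^{T-m}/\tau$. For any $x>0$, Lemma A.2 and Markov's inequality bound the expected fraction of such clients by $Ax+4\Lambda/(\tau x)$. Optimizing over $x$ gives $4\sqrt{A\Lambda/\tau}=8\sqrt{D\Lambda/(\kappa\tau)}$.

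*Weak release.* Outside the first two cases, let $t\le T-m$ be the first release after $t_0$, and suppose that $s_i^t>-\delta$. The slack has fallen from above $\sqrt\delta$ to below zero, so $t-t_0\ge n:=\sqrt\delta/(K\eta)$. Also $0<\lambda_i^{t-1}<\eta\delta$. Let $W_t$ consist of the intervals that end at $t-1$ and have length at least $n$. The stretch of activity belongs to $W_t$, so (7) gives $0<M_i^{W_t}\le\delta/n$. A union bound over $t$ bounds the probability by $TA\delta/n\le K\sqrt\delta$.

Every remaining client is released at some $t\le T-m$ with $s_i^t\le-\delta$. Since $\delta\ge K\eta$, its slack is negative within $m$ rounds of $t$. Its slack is positive at $t_0\ge1$, so $t\ge m+2$. Round $t$ is thus either crowded, which we have counted, or quiet. ∎

### A.2 Proofs of Theorems 3.1 and 3.2

**Lemma A.4 (Detection)** *Let the hypotheses of either theorem hold, and let $t$ be quiet.*

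*(i) If client $i$ is released at $t$ with $s_i^t\le-\delta$, then $\sigma^t\ge\delta/2$.*

*(ii) If $\sigma^t\ge\delta/2$, then there is exactly one switch in $[t-m,t+m]$, and it is a release in $[t-2,t+2]$.*

**Proof.** Suppose that client $j$ does not switch in $[t-2,t+2]$. On the rounds used by $J^t$, either $\lambda_j^k=0$ throughout or $\Delta\lambda_j^k=\eta s_j^{k+1}$ throughout. Hence $\Delta^2\lambda_j=O(\eta^2)$ and $J^t\lambda_j=O(\eta^2)$.

Under Theorem 3.1 we also have $\Delta G=O(\eta)$, so $\Delta^2\theta=O(\eta^2)$ and $\Delta^2s_j=O(\eta^2)$. In that case $\Delta^3\lambda_j$ and $J^t\lambda_j$ are $O(\eta^3)$.

The total contribution of such clients to $\sigma^t=\eta^{-1}\sum_jJ^t\lambda_j$ is thus $O(N\eta^2)=O(\eta)$ under Theorem 3.1, and $O(N\eta)$ under Theorem 3.2. In both cases it is at most $\delta/4$ in absolute value.

For (i), the slack of $i$ is negative throughout the window. The client is therefore active before $t$ and inactive from $t$ on. By (3),

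$$
J^t\lambda_i=\eta(s_i^{t-2}-2s_i^{t-1})=\eta|s_i^t|+O(\eta^2)\ge3\eta\delta/4 .
$$

For (ii), some client $i$ must switch in $[t-2,t+2]$. It is the only client switching in $[t-m,t+m]$, and $J^t\lambda_i\ge\eta\delta/4$. By (3), $|s_i^k|\ge\delta/24$ for some $k\in[t-2,t+2]$. So $s_i$ has a constant sign on $[t-m-1,t+m]$. A positive sign would keep the client active throughout. The sign is therefore negative, $\lambda_i$ is nonincreasing, and its only switch is one release. ∎

By Lemmas A.3 and A.4, it remains to show that an output in a quiet round $t$ is correct for the client $i$ identified in part (ii).

**Proof of Theorem 3.1.** For $k\in[t-3,t+2]$, write

$$
G^k=S^k+\frac1N\lambda_i^kv_i(\theta^k),\qquad S^k=\bar u(\theta^k)+\frac1N\sum_{j\ne i}\lambda_j^kv_j(\theta^k).
$$

On this window $\lambda_i^k=O(\eta)$, because client $i$ is released there.

We use the discrete chain rule. For a map $\psi$ with three bounded derivatives and a sequence $Z$, let $d_n$ bound the $n$-th differences of $Z$, with $d_3\le Kd_2\le K^2d_1$. Then

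$$
\Delta^2\psi(Z)=O(d_1^2+d_2),\qquad \Delta^3\psi(Z)=O(d_1^3+d_1d_2+d_3).
$$

To see this, interpolate $Z$ by a quadratic or cubic polynomial and differentiate the composition. We apply it to $\bar u(\theta)$ and to the maps $(\theta,\lambda_j)\mapsto\lambda_jv_j(\theta)$ for $j\neq i$.

The proof of Lemma A.4 gives $d_1=O(\eta)$ and $d_2=O(\eta^2)$, so $\Delta^2S=O(\eta^2)$. Since $\eta\le\tau/N$, it follows that $\Delta^2G=O(\eta/N)$. Therefore $\Delta^3\theta=-\eta\Delta^2G=O(\eta^2/N)$. Together with $\Delta^3\lambda_j=O(\eta^3)$, this yields $\Delta^3S=O(\eta^2/N)$.

Now use (3), the estimate $v_i(\theta^k)=v_i(\theta^t)+O(\eta)$, and $J^t\lambda_j=O(\eta^3)$ for $j\ne i$:

$$
J^tG=\frac{J^t\lambda_i}{N}\,v_i(\theta^t)+O(\eta^2/N)=(J^t\bar\lambda)\,v_i(\theta^t)+O(\eta^2/N).\tag{8}
$$

Dividing by $J^t\bar\lambda\ge\eta\delta/(2N)$ proves (4). ∎

**Proof of Theorem 3.2.** No client switches in either fitting window. In each window the active set is therefore fixed, and

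$$
\frac N\eta(\bar\lambda^k-\bar\lambda^{k-1})=\Big\langle\sum_{j\text{ active}}p_j,\ h^k\Big\rangle .
$$

The second active set is the first with $i$ removed. Hence $\hat p^t=p_i$ whenever both systems are nonsingular. We show that this holds almost surely, for all windows at once.

Condition on $r$. The map $\theta\mapsto h(\theta)$ takes values in the hyperplane $H=\{h:\langle\bar p,h\rangle=-\epsilon\}$. The Jacobian of $g$ with respect to the output bias is $\Pi-I$, where $\Pi_{ck}$ is the mean probability assigned to class $k$ on class $c$. The matrix $\Pi$ is stochastic with positive entries.

If a bias direction $b$ lies in the kernel of the Jacobian of $h$, then $(\Pi-I)b=\nu\mathbf 1$ for some $\nu$. The largest coordinate of $b$ gives $\nu\le0$, and the smallest gives $\nu\ge0$. So $\Pi b=b$, and positivity forces $b$ to be constant. The Jacobian of $h$ thus has rank $C-1$ everywhere. Consequently, preimages of null subsets of $H$ are null.

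Given the past, $\theta^k$ has a density, so $h^k$ has a density on $H$. Since $0\notin H$, the span of at most $C-1$ vectors meets $H$ in a null set. Any $C$ consecutive vectors $h^k$ are therefore almost surely linearly independent. ∎

### A.3 Comments on Theorem 3.1

**Growth of the multipliers.** Let $\mathcal L=\bar f+\frac1N\langle\lambda,s\rangle$ be the Lagrangian. Squaring the dual update gives

$$
\tfrac1N\|\lambda^{t+1}\|^2\le\tfrac1N\|\lambda^t\|^2+\tfrac{2\eta}N\langle\lambda^t,s^t\rangle+K\eta^2 .\tag{9}
$$

Suppose that the losses are nonnegative and the running averages of $\mathcal L(\theta^t,\lambda^t)$ are at most $R$. Then $\Lambda\le\sqrt{2R\tau+1}$ for large $N$, and the last term of the first bound in (5) decays like $\tau^{-1/4}$. For comparison, the uniform predictor has cross-entropy Lagrangian at most $\log C$ for every $\lambda\ge0$.

This bound on $\Lambda$ holds unconditionally, with $R=\log C$, for gradient updates on the bias model $g_c(\theta)=\log\sum_ke^{\theta_k}-\theta_c$ with $\theta^0=0$. There $\langle\theta,v_i\rangle=s_i+\epsilon$, and convexity gives $\langle\theta,\nabla\bar f\rangle\ge-\log C$. By (2) and (9), the quantity $\|\theta^t\|^2+\|\lambda^t\|^2/N$ grows by at most $2\eta\log C+K\eta^2$ per round.

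**Size of $\mathcal V$.** Suppose that unweighted training, at some time $\eta t\le\tau_0\le\tau/2$, leaves $c_0N$ clients with slack at least $c_0$. Until then, only clients in $\mathcal V$ have nonzero multipliers. The recursion in Lemma A.1 shows that the slacks of the two runs differ by at most $K_0|\mathcal V|/N$, where $K_0\ge1$ depends on $\tau_0$ but not on $\tau$. Either this bound is at least $c_0$, or all those clients lie in $\mathcal V$. In both cases $|\mathcal V|\ge c_0N/K_0$.

**Weaker observers.** Equation (8) survives errors of size $O(\eta^2/N)$ in reading $G^t$ and $\bar\lambda^t$, so logarithmically many bits per number suffice. It also shows that $J^tG$, which is computed from the models alone, is approximately a positive multiple of $v_i$.

### A.4 Proofs of Propositions 3.1 and 3.2

For Proposition 3.1, take the weights $w^t$ of the original run. Let $c$ be a vertex of

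$$
\{c\in[-1,1]^N:\ \langle c,w^t\rangle=0\text{ for }0\le t<T\}.
$$

At least $N-T$ of its coordinates equal $\pm1$. Since $w^0=\mathbf 1$, we have $\bar c=0$. By induction on $t$, the aggregated derivative in $z$ is $\beta\langle c,w^t\rangle/N=0$. So $z$ stays at zero and the run is unchanged. ∎

For Proposition 3.2, the matrix $U$ preserves averages and inner products. By induction, the transformed run has multipliers $U\lambda^t$ and weights $Uw^t$. It therefore has the same $G^t$, $\bar\lambda^t$ and $\bar f$.

Under label shift, let $P$ have rows $p_i^\top$. If $P'^\top P'=P^\top P$, then $P'=UP$ for some orthogonal $U$. The rows of $P$ and $P'$ sum to one, so $U\mathbf 1=\mathbf 1$. ∎

### A.5 Proof of Theorem 4.1

Here constants may depend on $\eta$, $\gamma$, $\epsilon$ and the law of $p_i$. Write $a_i=p_i-\bar p$, $a_*=\max_ia_i$ and $\gamma^t=\gamma(q^{t-1})$. Then

$$
s_i^t=a_i\gamma^t-\epsilon,\qquad q^t=\bar p+\frac1N\sum_ia_i\lambda_i^t .
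$$

Define $\Phi(x)=\frac1N\sum_i[p_i-x]_+$. We work on an event, of probability tending to one, on which:

- the shares are distinct and $\bar p\ge\mu/2$;
- $a_*\gamma^1-\epsilon$ and $q^1-q^0$ exceed a positive constant;
- $\Phi(1-z)\asymp z^2$ for all $z\in[N^{-1/2},1]$.

The first two items follow from the density bounds and the law of large numbers. The third follows from Chernoff bounds on the number of shares above $1-z$, for dyadic $z$.

**Step 1: the run is monotone.** Let $q_0$ be the zero of $\gamma$ and fix $q_1\in(q_0,1)$. Let $\ell$ be a Lipschitz constant of $\gamma$ on $[\mu/2,q_1]$. Take $\eta$ so small that $\eta\ell<1$ and $\eta\gamma(\mu/2)\le q_1-q_0$. We claim that

$$
q^t>q^{t-1}\quad\text{and}\quad a_*\gamma^t>\epsilon\qquad\text{for all }t\ge1.\tag{10}
$$

This holds for $t=1$. Suppose it holds up to $t$. Clients with $a_i\le0$ have not been active so far. Also $q^{t-1}<q_0$, so $q^t\le q^{t-1}+\eta\gamma^1\le q_1$. Hence $0<\gamma^t-\gamma^{t+1}\le\ell(q^t-q^{t-1})$.

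For $a_i>0$ we have

$$
\lambda_i^{t+1}-\lambda_i^t\ \ge\ \lambda_i^t-\lambda_i^{t-1}-\eta a_i(\gamma^t-\gamma^{t+1}).
$$

Indeed, if $\lambda_i^t>0$, the right side equals $\eta s_i^{t+1}$. Otherwise the right side is nonpositive and the left side is nonnegative. Multiplying by $a_i/N$ and summing gives

$$
\frac1N\sum_{a_i>0}a_i(\lambda_i^{t+1}-\lambda_i^t)\ge(1-\eta\ell)(q^t-q^{t-1})>0 .
$$

So some multiplier with $a_i>0$ increases, which gives $a_*\gamma^{t+1}>\epsilon$. Clients with $a_i\le0$ then stay inactive, and the left side equals $q^{t+1}-q^t$. This proves (10).

**Step 2: the transcript samples $\Phi$ on a grid.** Put $\Gamma^t=\sum_{k=1}^t\gamma^k$ and $x_t=\bar p+\epsilon t/\Gamma^t$. The sequence $\gamma^t$ is positive and decreasing. Each slack sequence is therefore either decreasing or always negative, and (7) becomes

$$
\lambda_i^t=\eta\Gamma^t[p_i-x_t]_+,\qquad \bar\lambda^t=\eta\Gamma^t\,\Phi(x_t).\tag{11}
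$$

The points $x_t$ increase and stay below $1$. Any list of shares with the same transcript has the same $\gamma^t$. It also has the same $\bar p$, since $\bar f(\theta^1)=g_2(\theta^1)+\bar p\gamma^1$. It therefore obeys (11) and has the same values $\Phi(x_t)$.

**Step 3: the mesh of the grid.** Active clients have $\epsilon/\gamma^1\le a_i\le1$. Hence $\bar\lambda^t\asymp q^t-\bar p\asymp1$. Also $\epsilon t\le\Gamma^t\le\gamma^1t$, so $\Phi(x_t)\asymp1/t$. With $y_t=1-x_t$, we obtain

$$
t\asymp y_t^{-2}\qquad\text{whenever }y_t\ge N^{-1/2}.\tag{12}
$$

By (10) and the bound $\Gamma^{t+1}\ge(t+1)\gamma^{t+1}$,

$$
x_{t+1}-x_t=\frac{\epsilon-(x_t-\bar p)\gamma^{t+1}}{\Gamma^{t+1}}\le\frac{y_t\gamma^{t+1}}{\Gamma^{t+1}}\le\frac{y_t}{t+1}.\tag{13}
$$

Set $y=N^{-1/3}$. The number $y_1$ exceeds a positive constant. By (12), $y_t$ falls below $y/2$ within $KN^{2/3}$ rounds. By (13), $y_{t+1}\ge y_t/2$, so any cell $[x_t,x_{t+1}]$ that meets $[1-3y,1-y/2]$ has $y/2\le y_t\le6y$. By (12) and (13), its length is at most $\omega:=Ky^3=K/N$.

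**Step 4: lower bound.** Call a share $p_i\in[1-2y,1-y]$ *isolated* if no other share lies within $4\omega$ of it. Take such a share, and let $x_t\le p_i<x_{t+1}$. Then $\Phi$ is affine on $[x_{t-2},x_t]$ and on $[x_{t+1},x_{t+3}]$, with slopes that differ by $1/N$.

A convex function that agrees with a line at three points agrees with it between them. The function $\Phi'$ of any list with the same transcript therefore equals $\Phi$ on both intervals. The change in slope shows that this list has exactly one share in $[x_t,x_{t+1}]$. That share lies where the two lines meet, which is at $p_i$. So every isolated share is exposed within $KN^{2/3}$ rounds.

The expected number of isolated shares is at least $(Ny/D)(1-8D\omega)^{N-1}\ge N^{2/3}/K$. Resampling one share changes this number by at most a constant. It changes it only if the old or new value lies within $4\omega$ of $[1-2y,1-y]$, which has probability $O(y)$. The Efron–Stein inequality bounds the variance by $KN^{2/3}$, and Chebyshev's inequality proves (i).

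**Step 5: upper bound.** Put $x_0=0$, and suppose that an open cell $(x_t,x_{t+1})$ contains at least three shares. Choose any three of them. The triples with the same sum and sum of squares form a circle. A small generic move along this circle keeps them in the cell and removes all three original values from the list.

The move preserves $\bar p$. For every $k$, it also preserves $\sum_i[p_i-x_k]_+$ and $\sum_ip_i[p_i-x_k]_+$. By induction using (11), it preserves every $\bar\lambda^k$ and $q^k$, and hence the whole transcript. No share in such a cell is exposed.

Each $[x_t,x_{t+1})$ thus contains at most three exposed shares, counting its left endpoint. By (12), at most $KN^{2/3}$ cells meet $[0,1-y]$. At most $N\Phi(1-2y)/y\le KN^{2/3}$ shares exceed $1-y$. This proves (ii). ∎
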